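\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\head}[1]{\vspace{1mm}\noindent\textbf{#1}}

\begin{document}

\title{Approximation Thresholds of Diversified Influence Maximization for Every Balanced Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang (2019) requires a utility for diversified influence maximization to be monotone and to prefer balance across communities, and analyzes three examples. We ask how well an arbitrary such utility can be maximized, assuming only that it is also continuous and unchanged when the communities are replicated. For audience diversification under the independent cascade model, the approximation threshold is the worst-case share of the utility that survives when a random $1/e$ fraction of the communities is set to zero. When the utility is applied to the community memberships of the seeds, this erasure is replaced by multiplication with a Poisson variable of mean one, and a $1-1/e$ share of the spread is kept simultaneously. The algorithms and the NP-hardness results match up to an arbitrarily small change in the erasure rate or the Poisson mean. For values of polynomial range, the algorithms take polynomial time once the budget is about logarithmic in the number of communities, and quasi-polynomial time otherwise. In particular, Zhang's ratio for CES utilities is optimal, and the polynomial-time threshold for Gini welfare, with no condition on budget or range, is $(1-1/e)^2$ for the audience and $0.476\ldots$ for the seeds.
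\end{abstract}

\section{Introduction}
Influence maximization (IM) \cite{kkt} selects $k$ seeds in a network so that a cascade reaches many nodes. If the network has $C$ communities, one may also care how the reached nodes are divided among them. Zhang \cite{zhang} scores the vector of community spreads by a utility $F$ and proposes two axioms for it, \emph{Pareto Efficiency} and \emph{Community-Level Balance}. Three utilities are then treated one at a time. The CES utility with exponent $\rho$ has a $(1-1/e-\epsilon)^{1/\rho}$ approximation, whereas Perfect Complements and Cobb-Douglas have no constant approximation unless $\mathrm{P}=\mathrm{NP}$.

The axioms allow many other utilities. A standard one is Gini welfare, the mean spread multiplied by one minus the Gini index. It is not a transformed sum of one term per community, so the argument for CES does not cover it. This leads to our question: \emph{given any utility that satisfies the axioms, what is its best approximation ratio?} We answer it for utilities that are continuous and invariant under replication of the communities, as all the examples above are after normalization.

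\head{Audience Diversification.} Take the spread vector of an optimal seed set and erase a random fraction of its entries, slightly more than $1/e$. We find a seed set that \emph{every} such utility ranks at least as high as this erased vector (Theorem 2). If the fraction is slightly less than $1/e$, beating the erased vector is NP-hard, for \emph{each} utility separately (Theorem 3). One law therefore explains Zhang's three cases: erasure multiplies CES by $(1-1/e)^{1/\rho}$, and it sends a minimum or a product to zero.

\head{Seed Diversification.} Tang et al.\ \cite{tang} use the community memberships of the seeds as a proxy for those of the audience. We apply an arbitrary utility to these memberships and combine it with the spread by any continuous monotone rule. A second law holds here. Each entry of the optimal vector is multiplied by a Poisson variable of mean one, and the spread is multiplied by $1-1/e$ (Theorems 4 and 5). Again a $1/e$ fraction of the communities gets nothing, but the lost mass now goes to the others.

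Methods that keep one objective per community cannot prove these results, because when $C$ is much larger than $k$ it is NP-hard even to reach every community. We guess only the \emph{distribution} of the optimal entries and leave open which community receives which entry. A rounded distribution is described by $O(\log C)$ submodular constraints, which can be met together when $k$ is of about that order. For a class that includes CES and Gini welfare, no condition on $k$ is needed (Theorem 6).

\section{Related Work}
\head{Audience Diversification.} The closest work is \cite{zhang}, which builds on \cite{tang}. Fair IM has been studied with maximin objectives \cite{tsang} and with isoelastic welfare \cite{rahmattalabi,rui}. Isoelastic welfare, like CES, reduces to one submodular function. Maximizing the minimum of $C$ submodular functions is inapproximable in general \cite{krause}. A ratio near $1-1/e$ is known for constant $C$ \cite{cvz} and for $C=o(k/\log^3k)$ \cite{udwani}; see also \cite{spaeh}. We know of no earlier guarantee for a general balanced utility, or for Gini welfare, when communities outnumber seeds.

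\head{Seed Diversification.} Barman, Fawzi and Ferm\'e \cite{bff}, extending \cite{dudycz}, maximize weighted sums $\sum_c\alpha_c\varphi(|S\cap V_c|)$ for concave $\varphi$. They obtain a ``Poisson concavity ratio'' and prove it optimal for sublinear $\varphi$. Our second law extends this phenomenon to non-separable utilities, arbitrary membership weights and a simultaneous spread objective. Our hardness lemma follows their version of Feige's reduction \cite{feige}, arranged so that one instance works for all concave functions. The Poisson comparison in Lemma 4 is of the kind used by Makarychev and Sviridenko \cite{ms}.

\head{Majorization.} Ranking distributions by all balanced welfare functions is generalized Lorenz dominance \cite{shorrocks}. In minimization, majorization has been used to treat all symmetric convex costs \cite{gm} and all symmetric monotone norms \cite{cs}. We take from \cite{cs} the idea of guessing a sorted vector at geometrically spaced ranks. Our greedy subroutine uses the lower barrier of Batson, Spielman and Srivastava \cite{bss}.

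\section{Problem Formulation}
\subsection{Utilities}
A utility $F$ assigns a non-negative number to each non-negative vector of any finite length. We call $F$ \emph{admissible} if it is continuous in each dimension and has the following properties. The first two are from \cite{zhang}, whose (P3) we do not need. The last is Dalton's population principle.

\head{(P1) Pareto Efficiency.} Raising an entry does not lower $F$.

\head{(P2) Community-Level Balance.} Replacing the entries of any subset of coordinates by their average does not lower $F$.

\head{(P4) Replication.} Concatenating copies of a vector does not change its utility: $F(x,\ldots,x)=F(x)$.

\vspace{1mm}
Some link between dimensions such as (P4) is needed for a ratio that is uniform in $C$. It also lets us assume $C\geq16$. We do not assume that $F$ is concave, homogeneous or symmetric.

\head{Dominance.} We identify a vector with the random variable that picks one of its entries uniformly. For non-negative random variables of finite mean, put
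\[
h_\theta(X)=\E\min\{X,\theta\}=\int_0^\theta\Pr[X\geq s]\,ds,
\]
and write $X\preceq Y$ if $h_\theta(X)\leq h_\theta(Y)$ for all $\theta>0$. This is the increasing concave order. It is equivalent to $\E\varphi(X)\leq\E\varphi(Y)$ for all non-decreasing concave $\varphi$, and it is preserved by mixtures, independent sums and independent products \cite[Ch.~4]{ss}. The factors of every product below are independent. For i.i.d.\ variables $T_i$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
nT_1\preceq T_1+\cdots+T_n.
\end{equation}

The next statement is classical for symmetric Schur-concave functions. Property (P2) allows only complete averaging, but replication makes up the difference.

\head{Theorem 1.} \textit{If $F$ is admissible and the vectors $x,y$ satisfy $x\preceq y$, then $F(x)\leq F(y)$.}

\vspace{1mm}
We can therefore extend $F$ to random variables by
\begin{equation}\label{eq:ext}
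F(X)=\sup\{F(y): y\text{ is a vector and }y\preceq X\}.
\end{equation}
The extension is monotone under $\preceq$. Throughout, $N_t$ is a Poisson variable of mean $t$, and $B_t=\min\{N_t,1\}$. Thus $B_tx$ is $x$ with a random $e^{-t}$ fraction erased.

\subsection{Audience-Diversified IM (ADIM)}
The network has node set $V$ and non-empty communities $V_1,\ldots,V_C$ with weights $\alpha_c\geq0$. Let $\sigma(S)$ and $\sigma_c(S)$ be the expected numbers of nodes that $S$ activates in $V$ and in $V_c$. Under the independent cascade (IC) and linear threshold (LT) models these functions are monotone and submodular \cite{kkt,tang}. We assume that they and $F$ can be evaluated, and discuss sampling in Section IV-A. The \emph{audience profile} of $S$ is $x(S)=(\alpha_c\sigma_c(S))_{c\leq C}$.

\head{Definition 1 (ADIM).} \textit{For a fixed admissible $F$, maximize $F(x(S))$ subject to $|S|=k$.}

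\vspace{1mm}
Its approximability will be governed by
\[
a_F(t)=\inf_{x:\,F(x)>0}\frac{F(B_tx)}{F(x)},
\]
where $x$ ranges over vectors of all lengths.

\subsection{Seed-Diversified IM with Profiles (P-SDIM)}
Each node $v$ has memberships $w_{vc}\geq0$. The \emph{seed profile} of $S$ is $y(S)=(\sum_{v\in S}w_{vc})_{c\leq C}$. The input also contains a weight $\alpha_0\geq0$ for the spread.

\head{Definition 2 (P-SDIM).} \textit{For a fixed admissible $F$ and a fixed continuous non-decreasing $G:\mathbb{R}_+^2\to\mathbb{R}_+$, maximize $G(\alpha_0\sigma(S),F(y(S)))$ subject to $|S|=k$.}

\vspace{1mm}
The corresponding quantity is
\[
b_{F,G}(t)=\inf_{s,x}\frac{G\big((1-e^{-t})s,\ F(N_tx)\big)}{G(s,F(x))},
\]
over all $s\geq0$ and $x$ with a positive denominator. We write $b_F$ when $G(s,d)=d$.

Definition 2 measures diversity through community totals, as in \cite{tang}, and not by the average pairwise dissimilarity of \cite{zhang}. With an arbitrary similarity function the pairwise version contains Densest $k$-Subgraph, which has no constant approximation under the Exponential Time Hypothesis \cite{manurangsi}. (The $1/e-\epsilon$ bound stated in \cite{zhang} needs the function $\tilde d$ defined there to be non-negative on all sets. The proof there covers sets of at most $k$ nodes.)

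\section{Algorithms and Hardness}
The functions $a_F$ and $b_{F,G}$ are non-decreasing in $t$. We show that every ratio below the left limit at $t=1$ is attainable, and that every ratio above the right limit is NP-hard. When the limits agree, we call their value the \emph{threshold}. Table~\ref{tab:main} gives examples.

\begin{table*}[t]
\centering
\caption{Polynomial-time approximation thresholds (Theorem 7). $X,X_1,X_2,\ldots$ are independent uniform entries of the profile.}
\label{tab:main}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
\hline
Utility & $F$ & Audience (IC): $a_F(1)$ & Seeds: $b_F(1)$\\ \hline
Perfect Substitutes & $\E X$ & $1-1/e$ & $1$\\
CES, $0<\rho\leq1$ & $(\E X^\rho)^{1/\rho}$ & $(1-1/e)^{1/\rho}$ & $(\E N_1^\rho)^{1/\rho}$\\
Gini of order $\nu=2,3,\ldots$ & $\E\min\{X_1,\ldots,X_\nu\}$ & $(1-1/e)^\nu$ & $\sum_{j\geq1}\Pr[N_1\geq j]^\nu$\\
Mixture, $0\leq\lambda<1$ & $(1-\lambda)\E X+\lambda\min X$ & $(1-\lambda)(1-1/e)$ & $1-\lambda$\\
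Perfect Complements; Cobb-Douglas & $\min X$;\ \ $\exp(\E\ln X)$ & $0$ & $0$\\ \hline
\end{tabular}
\end{table*}

Both algorithms start from the same guess. Let $m_0$ be the smallest non-zero entry in the profile of a single node, and let $Rm_0$ be the largest. We call $R$ the \emph{range}. By monotonicity and subadditivity, the non-zero profile entries of any $k$-set lie in $[m_0,kRm_0]$.

\head{Lemma 1.} \textit{For fixed $\epsilon\in(0,1)$, one can list $(CkR)^{O(1)}$ vectors, called templates, each with at most $\ell=O(\log C)$ distinct positive values, with the following property. For the profile $x$ of any $k$-set there is a template $\hat x$ such that $\hat x\leq x$ after sorting both, and}
\[
h_\theta(K\hat x)\geq(1-\epsilon)^2h_\theta(Kx)
\]
\textit{for all $\theta>0$ and every non-negative random variable $K$.}

\vspace{1mm}
A variable $Z$ with few values imposes few constraints. The function $\theta\mapsto h_\theta(Z)$ starts at zero, bends only at the values of $Z$, and is eventually constant, while $\theta\mapsto h_\theta(Y)$ is concave and non-decreasing. Hence, for $\lambda\geq0$,
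\begin{equation}\label{eq:break}
\begin{gathered}
h_\theta(Y)\geq\lambda h_\theta(Z)\text{ at each positive value }\theta\text{ of }Z\\
\Longrightarrow\quad h_\theta(Y)\geq\lambda h_\theta(Z)\text{ for all }\theta>0.
\end{gathered}
\end{equation}
All our objectives are monotone, so a set with fewer than $k$ seeds may be padded arbitrarily.

\subsection{Audience-Diversified IM}
Given a template $\hat x$ with positive values $\theta_1,\ldots,\theta_L$, let
\begin{equation}\label{eq:fj}
f_j(S)=\min\big\{1,\ h_{\theta_j}(x(S))/h_{\theta_j}(\hat x)\big\}.
\end{equation}
These functions are monotone and submodular, since sums and truncations preserve both properties. Algorithm 1 raises them together. It uses $g_j(S)=-\ln(1-f_j(S))$ and the potential
\[
\Phi(S,\tau)=\sum_{j=1}^L\frac1{g_j(S)-\tau},\qquad\text{where }1/\infty=0.
\]

\begin{algorithm}[t]
\small
\caption{\textsc{Barrier-Greedy}$(f_1,\ldots,f_L,k,\epsilon)$}
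\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$, $\tau\leftarrow-\epsilon$
\FOR{$k$ rounds}
\STATE $\tau\leftarrow\tau+(1-\epsilon)/k$; abort if some $g_j(S)\leq\tau$
\STATE add to $S$ a node $v$ that minimizes $\Phi(S\cup\{v\},\tau)$
\ENDFOR
\STATE return $S$
\end{algorithmic}
\end{algorithm}

\head{Lemma 2.} \textit{Let $f_1,\ldots,f_L:2^V\to[0,1]$ be monotone and submodular, and suppose that all equal $1$ on some $k$-set $O$. If $0<\epsilon<1/2$ and $k\geq L/\epsilon^2$, then Algorithm 1 returns $S$ with $f_j(S)\geq1-e^{-(1-2\epsilon)}$ for every $j$.}

\vspace{1mm}
Running it on every template gives the erasure guarantee.

\head{Theorem 2.} \textit{Fix $0<t<1$. Under IC or LT, a deterministic algorithm without access to $F$ lists $k$-sets so that, for every $k$-set $O$, some listed $S$ satisfies}
\[
x(S)\succeq B_t\,x(O).
\]
\textit{For every admissible $F$, the best listed set is therefore an $a_F(t)$ approximation for ADIM. For a constant $A=A(t)$, the time is polynomial in $|V|,C,R$ if $k\geq A\log C$, and is $|V|^{O(\log C)}$ otherwise.}

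\vspace{1mm}
Both of our lower bounds come from one gap problem.

\head{Lemma 3.} \textit{Fix $t>1$. Given $k$ and a family of sets covering a universe $U$ of size $O(k^2)$, it is NP-hard to distinguish the following cases.}

\textit{Yes: some $k$ of the sets partition $U$.}

\textit{No: for every choice of at most $k$ sets, the number $Y$ of chosen sets that contain a uniform element of $U$ satisfies $Y\preceq N_t$.}

\head{Theorem 3.} \textit{For every admissible $F$ and every $t>1$, ADIM under IC is NP-hard to approximate with any constant ratio above $a_F(t)$. This holds with disjoint communities, $R=O(1)$ and $C=O(k^2)$.}

\vspace{1mm}
The hard instances thus lie in the polynomial regime of Theorem 2.

\head{Time Complexity.} Each template costs $O(k|V|)$ profile evaluations. Exact evaluation can be replaced by one sample of live-edge graphs \cite{kkt}, whose averages are again monotone and submodular. A seed activates itself, so $\alpha_c\leq Rm_0$ and every sampled entry lies in $[0,Rm_0|V|]$. Non-zero means are at least $m_0$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(|V|,R,\log C)$ samples give, with high probability and after rescaling, estimates with $(1-\epsilon)x(S)\leq\tilde x(S)\leq x(S)$ for all $S$. We run the algorithm and compare the listed sets using $\tilde x$. A slightly larger $t<1$ absorbs the factor $1-\epsilon$.

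\subsection{Seed-Diversified IM}
Seed profiles are additive, so we can assign template values to communities by a linear program. Suppose $\hat x$ has $n_i$ entries equal to $s_i$, for each of its positive values $s_i$. Let $P(\hat x)$ be the set of $z\in[0,1]^V$ with $\sum_vz_v\leq k$ for which there are $q_{ci},z_{vci}\geq0$ satisfying, for all $v,c,i$,
\begin{gather*}
\sum_iq_{ci}\leq1,\qquad\sum_cq_{ci}=n_i,\qquad\sum_iz_{vci}\leq z_v,\\
\sum_vz_{vci}\min\{w_{vc},s_i\}\geq q_{ci}s_i.
\end{gather*}
Here $q_{ci}$ is the extent to which community $c$ is assigned the value $s_i$. Let $Q_z$ contain each node $v$ independently with probability $z_v$.

\head{Lemma 4.} \textit{If $\hat x$ is the template of $y(O)$, then $\mathbf 1_O\in P(\hat x)$. Every $z\in P(\hat x)$ satisfies $\E\,h_\theta(y(Q_z))\geq h_\theta(N_1\hat x)$ for all $\theta>0$.}

\vspace{1mm}
To round $z$, we first select the nodes of large marginal value, as Udwani \cite{udwani} does.

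\head{Lemma 5.} \textit{Let $f_1,\ldots,f_L$ be monotone and submodular with $f_j(\emptyset)=0$. Suppose we are given $z\in[0,1]^V$ with $\sum_vz_v\leq k$ and numbers $0<H_j\leq\E f_j(Q_z)$. Let $0<\epsilon<1/4$, $k\geq3L\epsilon^{-3}\ln(L/\epsilon)$ and $Q=Q_{(1-2\epsilon)z}$. In polynomial time one can find $S_0$ with $|S_0|\leq\epsilon k$ such that each of the following holds with probability at least $1-\epsilon$:}

\textit{(i) $f_j(S_0\cup Q)\geq(1-3\epsilon)H_j$ for all $j$;}

\textit{(ii) $|Q|+1\leq(1-\epsilon)k$.}

\head{Theorem 4.} \textit{Fix $0<t<1$. Under IC or LT, a randomized algorithm without access to $F$ or $G$ lists $k$-sets so that, for every $k$-set $O$, with probability at least $1/2$ some listed $S$ satisfies}
\[
\sigma(S)\geq(1-e^{-t})\sigma(O)\quad\text{and}\quad y(S)\succeq N_t\,y(O).
\]
\textit{This gives a $b_{F,G}(t)$ approximation for P-SDIM. For a constant $A=A(t)$, the time is polynomial in $|V|,C,R$ if $k\geq A\log C\log\log C$, and is $|V|^{O(\log C\log\log C)}$ otherwise.}

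\head{Theorem 5.} \textit{For all $F,G$ as in Definition 2 and every $t>1$, P-SDIM under IC is NP-hard to approximate with any constant ratio above $b_{F,G}(t)$, even with $R=O(1)$ and $C=O(k^2)$.}

\subsection{Small Budgets}
The conditions on $k$ disappear for utilities with one more property.

\head{(P5) Pooling.} A concatenation is no better than its better part: $F(x,y)\leq\max\{F(x),F(y)\}$.

\head{Theorem 6.} \textit{Fix $0<t<1$. If $F$ is admissible and satisfies (P5), then for every $k$ the ratios $a_F(t)$ for ADIM and $b_{F,G}(t)$ for P-SDIM are attained, with probability at least $1/2$, in time polynomial in $|V|,C,R$.}

\section{Examples}
\head{Theorem 7.} \textit{Each entry of Table~\ref{tab:main} is an exact threshold. Every larger constant ratio is NP-hard, and every smaller one is attained in randomized polynomial time, with no condition on $k$ or $R$.}

\vspace{1mm}
The positive result for CES in ADIM and the zeros in that column are due to \cite{zhang}. For $0/1$ memberships, the CES entry of the last column follows from \cite{bff}.

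Gini welfare is the case $\nu=2$. For the audience it has the same threshold as CES with $\rho=1/2$, namely $0.399\ldots$. For the seeds the two differ: Gini welfare has threshold $0.476\ldots$ and CES has $0.597\ldots$. The definition of $b_{F,G}$ also settles the three ways in which \cite{zhang} combines spread with diversity. For a sum or a minimum it gives $\min\{1-1/e,\,b_F(1)\}$. For $G(s,d)=s^{1-\lambda}d^\lambda$ it gives $(1-1/e)^{1-\lambda}b_F(1)^\lambda$.

In Table~\ref{tab:main} the worst profile is constant, but this is not a general rule. Let $F$ be the minimum of the mean and twice the Gini welfare. Erasure leaves a $1-1/e$ share of the utility of a constant profile. The threshold is $(1-1/e)^2$, and the profile $(1,0)$ attains it.

\section{Conclusion}
The approximability of a balanced utility is determined by its response to one random multiplier, which is Bernoulli for the audience and Poisson for the seeds. Three points remain open. First, without (P5) we obtain only quasi-polynomial time for very small budgets. Second, if $a_F$ or $b_{F,G}$ jumps exactly at $t=1$, we do not decide the ratios inside the jump. Third, our lower bound for ADIM is tight only under IC. The seed profiles in the proof of Theorem 5 are audience profiles of an edgeless network with overlapping communities, so under LT every ratio above $b_F(t)$, $t>1$, is NP-hard. The range between $a_F$ and $b_F$ is unresolved there.

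\appendix

\subsection{Proof of Theorem 1}
\begin{proof}
Fix two coordinates of $x$, with values $p$ and $q$. Concatenate $m$ copies of $x$, and call the copies of these coordinates $P_1,\ldots,P_m$ and $Q_1,\ldots,Q_m$. Perform any sequence of averagings among them, then average all the $P_i$, and then all the $Q_i$. These operations are linear, preserve sums and fix constants. The result is therefore $m$ copies of a vector $x^\lambda$ in which $(p,q)$ has become
\[
\big((1-\lambda)p+\lambda q,\ \lambda p+(1-\lambda)q\big),
\]
where $\lambda$ depends only on the sequence. By (P2) and (P4), $F(x^\lambda)\geq F(x)$.

\head{Transfers.} Averaging $P_i$ with $Q_i$ for $i\leq r$ gives $\lambda=r/(2m)$. By continuity, $F(x^\lambda)\geq F(x)$ for all $\lambda\in[0,1/2]$.

\head{Symmetry.} We imitate a counter-flow heat exchanger: average $P_i$ with $Q_j$ for all pairs $(i,j)$ in lexicographic order. To compute $\lambda$, take $(p,q)=(1,0)$. The common value $u_{ij}$ after step $(i,j)$ satisfies
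\[
u_{ij}=\tfrac12(u_{i,j-1}+u_{i-1,j}),\qquad u_{i0}=1,\quad u_{0j}=0.
\]
So the final value $u_{im}$ of $P_i$ is the probability that a fair coin shows $m$ heads before $i$ tails. For each $\eta>0$, this tends to zero uniformly over $i\leq(1-\eta)m$. Hence $1-\lambda=\frac1m\sum_iu_{im}\to0$. By continuity, swapping two entries does not lower $F$, so $F$ is symmetric.

Thus $F$ is non-decreasing and Schur-concave in each dimension. By (P4) we may assume that $x$ and $y$ have equal length. Then $x\preceq y$ says that, for each $r$, the $r$ smallest entries of $y$ sum to at least those of $x$. Non-decreasing Schur-concave functions respect this order \cite[3.A.8 and Sec.~4.B]{moa}.
\end{proof}

\subsection{Proof of Lemma 1}
\begin{proof}
Let $\beta=1/(1-\epsilon)$. The \emph{grid ranks} are the integers $\lceil\beta^i\rceil\leq C$, and the \emph{grid values} are $0$ and the numbers $m_0\beta^i\leq kRm_0$, for $i\geq0$. There are $\ell=O(\log C)$ grid ranks and $m=O(\log(2kR))$ positive grid values. A template assigns non-increasing grid values to the grid ranks. Every other position copies the next grid rank, or is zero if there is none. There are $\binom{\ell+m}{\ell}\leq2^{\ell+m}$ templates.

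Sort $x$ in non-increasing order, and define $\hat x$ by rounding $x$ down to a grid value at each grid rank. Then $\hat x\leq x$. Suppose that exactly $n\geq1$ entries of $x$ are at least $s>0$. Some grid rank $r$ lies in $[(1-\epsilon)n,n]$, and the first $r$ entries of $\hat x$ are at least $(1-\epsilon)s$. Thus
\[
\Pr[\hat x\geq(1-\epsilon)s]\geq(1-\epsilon)\Pr[x\geq s].
\]
Integrating over $0<s\leq\theta$ gives
\[
h_\theta(\hat x)\geq h_{(1-\epsilon)\theta}(\hat x)\geq(1-\epsilon)^2h_\theta(x).
\]
For a general $K$, condition on its value $\kappa$ and use $h_\theta(\kappa x)=\kappa h_{\theta/\kappa}(x)$ when $\kappa>0$.
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
We show that after each round every $g_j(S)$ exceeds $\tau$ and $\Phi(S,\tau)\leq\epsilon k$. Initially $\Phi\leq L/\epsilon\leq\epsilon k$.

Consider a round that starts at $(S,\tau)$, and ignore the indices with $f_j(S)=1$. Let $\eta=(1-\epsilon)/k$ and $s_j=g_j(S)-\tau-\eta$. The invariant gives $g_j(S)-\tau\geq1/(\epsilon k)$, so $s_j\geq(1-\epsilon)(g_j(S)-\tau)>0$. The algorithm does not abort, and $\Phi'=\sum_j1/s_j$ satisfies
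\begin{equation}\label{eq:barrier}
k+\Phi'\leq\frac k{1-\epsilon}=\frac1\eta,\qquad
\Phi'-\Phi(S,\tau)\leq\eta\sum_js_j^{-2}.
\end{equation}

For $o\in O$ let $\Delta_{oj}=g_j(S\cup\{o\})-g_j(S)$. Submodularity and $-\ln(1-u)\geq u$ give
\[
\sum_{o\in O}\Delta_{oj}\geq\sum_{o\in O}\frac{f_j(S\cup\{o\})-f_j(S)}{1-f_j(S)}\geq1.
\]
Adding $o$ lowers the $j$th term of $\Phi'$ by $d_{oj}=1/s_j-1/(s_j+\Delta_{oj})$. Let $D=\max_{o\in O}\sum_jd_{oj}$. We claim that
\[
\sum_{o\in O}d_{oj}\geq\frac1{s_j}\Big(\frac1{s_j}-D\Big).
\]
This is trivial if $D\geq1/s_j$. Otherwise every $\Delta_{oj}$ is finite, and the claim follows by summing
\[
d_{oj}=\frac{\Delta_{oj}}{s_j}\Big(\frac1{s_j}-d_{oj}\Big)\geq\frac{\Delta_{oj}}{s_j}\Big(\frac1{s_j}-D\Big).
\]
Summing the claim over $j$ yields $kD\geq\sum_js_j^{-2}-D\Phi'$. By \eqref{eq:barrier}, $D\geq\eta\sum_js_j^{-2}\geq\Phi'-\Phi(S,\tau)$. The selected node lowers $\Phi'$ by at least $D$, which restores the invariant. After $k$ rounds, $g_j(S)>\tau=1-2\epsilon$.
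\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Choose $\epsilon$ so that $\lambda=1-e^{-(1-2\epsilon)}$ satisfies $\lambda(1-\epsilon)^2\geq1-e^{-t}$. If $k<\ell/\epsilon^2$, list all $k$-sets. Otherwise run Algorithm 1 on the functions \eqref{eq:fj} of every template, and list the outputs.

For the template $\hat x$ of $x(O)$, all $f_j(O)$ equal $1$. Lemma 2, \eqref{eq:break} and Lemma 1 give, for every $\theta$,
\begin{align*}
h_\theta(x(S))&\geq\lambda h_\theta(\hat x)\geq(1-e^{-t})h_\theta(x(O))\\
&=h_\theta(B_tx(O)).
\end{align*}
By Theorem 1, $F(x(S))\geq F(B_tx(O))\geq a_F(t)F(x(O))$.
\end{proof}

\subsection{Proof of Lemma 3}
\begin{proof}
We use the following result \cite[Prop.~3.2]{bff}. An instance of $d$-ary Label Cover is a regular $d$-uniform hypergraph $(W,\mathcal E)$ with maps $\pi_{a,v}:\Sigma\to\Gamma$ for $v\in a\in\mathcal E$. A labeling $W\to\Sigma$ satisfies an edge \emph{strongly} if all $d$ projected labels agree, and \emph{weakly} if some two agree. For fixed $d\geq2$ and $\delta>0$ there is a fixed $\Gamma$ for which it is NP-hard to distinguish whether some labeling strongly satisfies all edges, or no labeling weakly satisfies more than a $\delta$ fraction. Taking disjoint copies, we may assume $|\mathcal E|\leq|W|^2$.

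Since $t>1$, we can fix $\Theta\geq1$ with $h_\Theta(N_t)\geq1$. Choose $d$ with $3\Theta/d\leq e^{-1}-e^{-t}$, and let $\delta=d^{-5}$. Put $k=|W|$ and $U=\mathcal E\times\{1,\ldots,d\}^\Gamma$. There is one set for each pair $(v,\xi)\in W\times\Sigma$. It contains $(a,\omega)$ when, for some $i$, the vertex $v$ is the $i$th vertex of $a$ and $\omega(\pi_{a,v}(\xi))=i$. A labeling that strongly satisfies all edges gives $k$ sets that partition $U$. In particular, we may reject any instance whose sets do not cover $U$.

Now take a no-instance and choose at most $k$ sets. This gives each vertex a list of labels. Let $m_a$ be the total length of the lists on the edge $a$. By regularity, the average of $m_a$ is at most $d$, so $\E Y\leq1$.

Call $a$ \emph{bad} if $m_a>d^2$, or if two of its vertices have listed labels with the same projection. At most a $1/d$ fraction of the edges has $m_a>d^2$. Picking a random label from each non-empty list weakly satisfies each other bad edge with probability at least $d^{-4}$. These edges therefore form a fraction of at most $\delta d^4=1/d$.

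On an edge $a$ that is not bad, all listed labels that project to a given $r\in\Gamma$ belong to one vertex. Let $n_r$ be their number. Conditional on $a$, we have $Y=\sum_rn_rI_r$, with independent indicators $I_r$ of mean $1/d$. By \eqref{eq:jensen}, this variable is $\preceq\Bin(m_a,1/d)$. The function $\psi(m)=h_\theta(\Bin(m,1/d))$ is non-decreasing and concave, because the expected gain from one more trial decreases with $m$. Jensen's inequality gives
\[
h_\theta(Y)\leq2\theta/d+\psi(d)\leq3\theta/d+h_\theta(N_1).
\]
The last step uses Le Cam's bound of $1/d$ on the total variation distance between $\Bin(d,1/d)$ and $N_1$.

For $t_1<t_2$, the variable $N_{t_2}$ is stochastically larger than $N_{t_1}$. Comparing the integrals of their tails over $(0,1]$ gives
\begin{equation}\label{eq:slack}
h_\theta(N_{t_2})-h_\theta(N_{t_1})\geq e^{-t_1}-e^{-t_2}\qquad(\theta\geq1).
\end{equation}
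Hence $h_\theta(Y)\leq h_\theta(N_t)$ for $1\leq\theta\leq\Theta$. For $\theta>\Theta$ this follows from $\E Y\leq1$. For $\theta<1$ it follows from the case $\theta=1$, since both variables are integer-valued.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
Let $\gamma>a_F(t)$. Fix $x=(x_1,\ldots,x_n)$ with $F(B_tx)<\gamma F(x)$. Lowering the entries slightly does not raise the left side, so by continuity we may assume that they are rational.

Take an instance of Lemma 3. Create a node for each set and a node $(u,i)$ for each $u\in U$ and $i\leq n$. Each set has an edge of probability $1$ to $(u,i)$ for all its elements $u$ and all $i$. Each node $(u,i)$ is a community of weight $x_i$.

In the yes-case, some profile consists of $|U|$ copies of $x$ and has utility $F(x)$. In the no-case, replace any seed $(u,i)$ by a set that contains $u$, which lowers no entry. The profile is then distributed as $\min\{Y,1\}x$. As $\Pr[Y\geq1]=h_1(Y)\leq1-e^{-t}$, it is $\preceq B_tx$. Its utility is less than $\gamma F(x)$.
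\end{proof}

\subsection{Proof of Lemma 4}
\begin{proof}
Match the sorted entries of $\hat x$ and $y(O)$. Set $q_{ci}=1$ if $c$ is matched to the value $s_i$, and $q_{ci}=0$ otherwise. Set $z=\mathbf 1_O$ and $z_{vci}=q_{ci}z_v$. The constraints hold because $\sum_{v\in O}\min\{w_{vc},s_i\}\geq\min\{y_c(O),s_i\}$.

For the second claim we use two comparisons. First, a Bernoulli variable of mean $\mu$ dominates $\Poi(\mu)$, since $\min\{n,\theta\}\leq n\min\{1,\theta\}$ for integers $n\geq0$. Second, $w\,\Poi(\mu)\succeq s\,\Poi(w\mu/s)$ for $0\leq w\leq s$. To see this, keep each Poisson point with probability $w/s$, give the kept points weight $s$, and apply Jensen's inequality conditionally on the original count.

Fix $c$. With independent Poisson variables in each sum,
\begin{align*}
y_c(Q_z)&\succeq\sum_vw_{vc}\Poi(z_v)\\
&\succeq\sum_i\sum_v\min\{w_{vc},s_i\}\Poi(z_{vci})\\
&\succeq\sum_is_i\Poi(q_{ci}).
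\end{align*}
The middle step splits $\Poi(z_v)$ and discards non-negative terms. The last sum is distributed as a sum of $N_1$ independent copies of a variable $T_c$, which equals $s_i$ with probability $q_{ci}$ and is zero otherwise. By \eqref{eq:jensen} it dominates $N_1T_c$. For a uniform $c$, the variable $T_c$ is distributed as $\hat x$. Averaging over $c$ proves the claim.
\end{proof}

\subsection{Proof of Lemma 5}
\begin{proof}
We use two facts about a monotone submodular $f$ with $f(\emptyset)=0$. The map $\lambda\mapsto\E f(Q_{\lambda z})$ is concave on $[0,1]$ \cite{ccpv}. If all marginal values are at most $M$ and $\mu=\E f(Q)$, then $\Pr[f(Q)\leq(1-\eta)\mu]\leq e^{-\eta^2\mu/(2M)}$ for $0<\eta<1$ \cite{cvz}.

Let $\delta=\epsilon^2/(2\ln(L/\epsilon))$. Start from $S_0=\emptyset$. While some $j$ has $f_j(S_0)<H_j$ and some node raises $f_j$ by at least $\delta H_j$, add that node. Then $|S_0|\leq L\lceil1/\delta\rceil\leq\epsilon k$.

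Fix $j$ and put $\mu_0=(1-2\epsilon)H_j-f_j(S_0)\leq H_j$. If $\mu_0\leq\epsilon H_j$, the inequality in (i) already holds. Otherwise $f(T)=f_j(S_0\cup T)-f_j(S_0)$ has marginal values at most $\delta H_j$, and $\E f(Q)\geq\mu_0$ by the first fact. With $\eta=\epsilon H_j/\mu_0$, the second fact gives
\[
\Pr[f(Q)\leq\mu_0-\epsilon H_j]\leq e^{-\epsilon^2/(2\delta)}=\epsilon/L.
\]
A union bound proves (i). The size $|Q|$ has mean at most $(1-2\epsilon)k$ and variance at most $k$. By Chebyshev's inequality, (ii) fails with probability at most $k/(\epsilon k-1)^2\leq4/(\epsilon^2k)\leq\epsilon$.
\end{proof}

\subsection{Proof of Theorem 4}
\begin{proof}
Fix $0<\epsilon\leq(e^{-t}-e^{-1})/8$. Choose an integer $J$ such that $K=\min\{N_1,J\}$ has $\E K\geq1-\epsilon$. For $\theta\geq1$, inequality \eqref{eq:slack} gives
\begin{equation}\label{eq:trunc}
(1-7\epsilon)h_\theta(K)\geq h_\theta(N_1)-8\epsilon\geq h_\theta(N_t).
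\end{equation}
The outer inequality extends to $\theta<1$ because the variables are integer-valued.

Let $\hat x$ be the template of $y(O)$. Let $\theta_j$ run over the at most $J\ell$ positive values of $K\hat x$, and put $H_j=h_{\theta_j}(K\hat x)$. For any $Z$,
\begin{equation}\label{eq:close}
h_{\theta_j}(Z)\geq(1-5\epsilon)H_j\ \ \forall j\quad\Longrightarrow\quad Z\succeq N_ty(O).
\end{equation}
Indeed, \eqref{eq:break} and Lemma 1 give $h_\theta(Z)\geq(1-7\epsilon)h_\theta(Ky(O))$ for all $\theta$. Now condition on the entry of $y(O)$ and apply \eqref{eq:trunc}.

Continuous greedy \cite{ccpv} applies to a monotone submodular function and a down-closed polytope with efficient linear optimization. With high probability it returns a point whose independent rounding has expected value at least $1-1/e-\epsilon$ times that of any integral point. Apply it to $\sigma$ and the down-closure of $P(\hat x)$, and raise the output to a point $z\in P(\hat x)$. By Lemma 4,
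\begin{gather*}
\E\sigma(Q_z)\geq\mu:=(1-1/e-\epsilon)\sigma(O),\\
\E\,h_{\theta_j}(y(Q_z))\geq H_j\quad\text{for all }j.
\end{gather*}
Since $1/2\leq\mu\leq|V|$, a geometric grid of size $O(\log|V|)$ contains some $H_0\in[(1-\epsilon)\mu,\mu]$.

Apply Lemma 5 to $\sigma$, with target $H_0$, and to the functions $h_{\theta_j}(y(\cdot))$. There are $O(\log C)$ functions, so $k\geq A\log C\log\log C$ suffices. With probability at least $1-2\epsilon$, the set $S=S_0\cup Q$ has at most $k$ nodes, $y(S)$ satisfies the premise of \eqref{eq:close}, and
\[
\sigma(S)\geq(1-1/e-5\epsilon)\sigma(O)\geq(1-e^{-t})\sigma(O).
\]

The algorithm tries every $H_0$ and every template with $P(\hat x)\neq\emptyset$, and lists the feasible outputs. For smaller $k$ it lists all $k$-sets, which suffices because $y(O)\succeq N_ty(O)$ by Jensen's inequality. The ratio follows from Theorem 1 and the monotonicity of $G$.
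\end{proof}

\subsection{Proof of Theorem 5}
\begin{proof}
Let $\gamma>b_{F,G}(t)$. As in Theorem 3, fix rational $s$ and $x$ with
\[
G\big((1-e^{-t})s,F(N_tx)\big)<\gamma\,G(s,F(x)).
\]
Apply Lemma 3 with some $t'\in(1,t)$, and take an integer $T=O(k)$ with $T\geq k/(e^{-t'}-e^{-t})$. Create a node for each set and $T$ nodes for each element. Each set has edges of probability $1$ to the nodes of its elements. The communities are indexed by pairs $(u,i)$. A set that contains $u$ has membership $x_i$ in $(u,i)$, and all other memberships are zero. Put $\alpha_0=s/(T|U|)$.

In the yes-case the optimum is at least $G(s,F(x))$. In the no-case, every $k$-set $S$ has $y(S)$ distributed as $Yx\preceq N_tx$, and
\[
\sigma(S)\leq k+T|U|(1-e^{-t'})\leq T|U|(1-e^{-t}).
\]
Its objective value is less than $\gamma\,G(s,F(x))$.
\end{proof}

\subsection{Proof of Theorem 6}
\begin{proof}
For profiles of equal length, the value of $h_\theta$ on their concatenation is the average of its values on the parts. By (P5), some part has at least the utility of the concatenation. It therefore suffices to meet the constraints on average. As before we try all guesses and analyze the one that belongs to an optimal set $O$.

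\head{ADIM.} Take $\epsilon$ and $\lambda<1-1/e$ from the proof of Theorem 2, and the functions \eqref{eq:fj}. We use a randomized greedy step of the kind in \cite{spaeh}. Given $S$, find by linear programming a distribution of a node $v$ with
\[
\E f_j(S\cup\{v\})-f_j(S)\geq(1-f_j(S))/k\quad\text{for all }j,
\]
and add a sample from it. The uniform distribution on $O$ is feasible. After $k$ steps, $\E f_j(S)\geq1-1/e$. By Hoeffding's inequality, $O(\log C)$ independent runs have average $f_j$ at least $\lambda$ for all $j$, with probability at least $1/2$. As in Theorem 2, the concatenation of their profiles then dominates $B_tx(O)$.

\head{P-SDIM.} Keep the notation of the proof of Theorem 4, but apply Lemma 5 to $\sigma$ alone. This needs $k$ to exceed only a constant, and smaller $k$ is handled by enumeration. Let $\mathcal A$ be the event (i), and let $\mathcal B$ be the event $|Q|>(1-\epsilon)k$. Fix $f=h_{\theta_j}(y(\cdot))$.

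Both $f$ and $\mathcal A$ are increasing in $Q$. Harris's correlation inequality gives $\E[f(Q)\mathbf 1_{\mathcal A}]\geq(1-\epsilon)\E f(Q)$.

Next, order $V$ and write $f(Q)=\sum_v\mathbf 1_{v\in Q}\Delta_v$, where $\Delta_v\geq0$ is the marginal value of $v$ over the earlier nodes of $Q$. Condition on $v\in Q$. Then $\Delta_v$ is decreasing in the other nodes, while $\mathcal B$ is increasing and, by (ii), has probability at most $\epsilon$. Harris's inequality now gives $\E[f(Q)\mathbf 1_{\mathcal B}]\leq\epsilon\E f(Q)$. Therefore
\[
\E[f(Q)\mathbf 1_{\mathcal A\setminus\mathcal B}]\geq(1-2\epsilon)\E f(Q)\geq(1-4\epsilon)H_j.
\]

We have $0\leq f\leq\theta_j$ and $H_j\geq\theta_j\Pr[K=J]/C$. Draw $O(C^2\log C)$ copies of $Q$ and keep those in $\mathcal A\setminus\mathcal B$. By Hoeffding's inequality, with high probability the average of $f(Q)\mathbf 1_{\mathcal A\setminus\mathcal B}$ is at least $(1-5\epsilon)H_j$ for every $j$. The average over the kept copies is no smaller. By \eqref{eq:close} and (P5), some kept $Q$ has $F(y(Q))\geq F(N_ty(O))$. The set $S_0\cup Q$ is feasible and has spread at least $(1-e^{-t})\sigma(O)$.
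\end{proof}

\subsection{Proof of Theorem 7}
\begin{proof}
Let $K$ be $B_t$ or $N_t$. The utilities in the last row are admissible \cite[Thm.~1]{zhang}, continuity and (P4) being clear. If $y\preceq Kx$, then letting $\theta\to0$ gives $\Pr[y>0]\leq1-e^{-t}$. So $y$ has a zero entry, and $F(Kx)=0$.

\head{Values.} The formulas in the first four rows make sense for random variables, and they are monotone under $\preceq$. For Gini, replace one $X_i$ at a time. For the minimum, use $\min X=\max\{\theta\geq0:h_\theta(X)=\theta\}$. Hence these utilities are admissible. The formulas agree with \eqref{eq:ext}, because the vectors of quantiles of $X$ at $0,2^{-n},\ldots,1-2^{-n}$ increase to $X$. Property (P5) holds because $\E X$, $\E X^\rho$, $\int\Pr[X\geq s]^\nu ds$ and $\min X$ are convex under mixtures.

In these rows $F(Kx)\geq F(K)F(x)$, with equality for constant $x$. For Gini this follows from $\min_iK_iX_i\geq\min_iK_i\cdot\min_iX_i$. For the mixture it follows from $F(x)\leq\E X$ and $\min K=0$. The other two rows are identities. So $a_F(t)=F(B_t)$ and $b_F(t)=F(N_t)$. These are continuous in $t$ and take the listed values at $t=1$. Theorems 3, 5 and 6 give the result, apart from the dependence on $R$.

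\head{Removing the range.} For each of the four utilities and each fixed $\epsilon>0$ there is a constant $\kappa$ with the following property. If $x$ has an entry of at least $M$, then changing all entries by at most $\zeta=MC^{-\kappa}$ changes $F(x)$, and any smaller value of $F$, by at most $\epsilon F(x)$. For CES this holds because $F^\rho$ changes by at most $\zeta^\rho$ and $F(x)^\rho\geq M^\rho/C$. The other utilities are $1$-Lipschitz in the maximum norm and satisfy $F(x)\geq M/C^{O(1)}$.

For ADIM take $M=\max_c\alpha_c$. Some feasible profile has an entry of at least $M$, so errors of size $\zeta$ cost an $O(\epsilon)$ fraction of the optimum. Set the weights below $\zeta/|V|$ to zero, and estimate the remaining entries within $\zeta$ from polynomially many live-edge graphs. The sampled instance has polynomial range.

For the seeds, guess the largest membership $M$ of a node in $O$. Cap all memberships at $M$, and set those below $\zeta/k$ to zero. No profile increases, $F(y(O))$ loses at most an $\epsilon$ fraction, and the range becomes polynomial.
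\end{proof}

\end{document}
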